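# ECHO: Polylogarithmically Competitive Reuse of Transferable Specialists with Costly Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

A library of frozen specialists saves training only when a suitable specialist can be found, and every attempt costs a local evaluation. As the library grows, checking can cost more than it saves. We introduce Escalating Checks with Harmonic Odds (ECHO), a randomized rule that retries past successes with probability inversely proportional to their age. Suppose that a training session uses only the current task and costs $c$ checks. We compare ECHO with an offline operator that knows all tasks, acquires arbitrary models at price $c$, and pays to search and reorder them as a list. On every task stream fixed in advance, ECHO's expected work is $O(\kappa^2\log^3 c)$ times that operator's work. Here $\kappa$ measures how poorly locally trained specialists transfer among tasks that the operator serves with one model, and some dependence on it is necessary. The ratio is otherwise independent of the number of tasks and of specialists trained. Every deterministic rule that sees only check outcomes has ratio $\Omega(\sqrt c)$, even for $\kappa=1$. When service loss is also charged and satisfies a relaxed triangle inequality, the ratio is $O(\log^3c)$, and $\Omega(\log c/\log\log c)$ is unavoidable.

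## 1 Introduction

Adapting a pretrained placement policy to a new circuit is expensive, and the data behind earlier adaptations are often unavailable. CARVE (Zhang et al., 2026) responds by freezing each adapted policy as a specialist, evaluating saved specialists on a new task, and training when none passes. Its authors report 58.5% less training time on a stream of eight circuits. They also show that validating $J$ specialists at margin $\gamma$ and confidence $1-\delta$ takes $\Theta(\gamma^{-2}\log(J/\delta))$ local cases. As they note, every specialist may have to run on every case, so this does not show that validation is cheaper than training.

That comparison decides whether expertise can keep accumulating. By the timings in their receiver study, one training session takes about as long as 190 evaluations. A few hundred specialists would therefore cost more to check than to ignore, and exhaustive checking on $T$ unrelated tasks takes order $T^2$ evaluations. This is an instance of the *utility problem*, in which matching stored knowledge outweighs the benefit of using it (Minton, 1990).

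The familiar remedies leave the problem open. Move-to-front is competitive when each request names one item (Sleator and Tarjan, 1985). A task, however, may accept many specialists, and one that passes by accident can hide another that would serve the next thousand tasks. Bandit methods learn a checking order (Streeter and Golovin, 2008; Gergatsouli and Tzamos, 2022), but they assume a fixed library and compete with a fixed order. Here the workload changes, and the library is produced by the rule's own failures.

We show that one simple rule handles these difficulties together. ECHO passes each task through stages with doubling budgets. Each stage samples its own past successes and checks the corresponding specialists. If none passes, it trains with a probability proportional to its budget. ECHO needs no task features or replay, and its only parameter is the price $c$ of training. Our contributions are:

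- **A lifetime guarantee for checking and training together.** ECHO is $O(\kappa^2\log^3c)$-competitive with any offline list operator of transfer index $\kappa$, including one whose models are trained on pooled data. It searches only $O(c^2\log c)$ records, however long it runs.
- **Guarantees for imports, quality, and sampled validation.** For a fixed library of $J$ imports that covers every task, the ratio is $O(\log^3J)$ up to an additive constant, with no transfer assumption. For losses with a relaxed triangle inequality, the best ratio for work plus loss is $(\log c)^{\Theta(1)}$. The work guarantee also holds with sampled validation under lifetime error control.
- **A separation from deterministic library management.** Every deterministic rule for ordering, truncating, or pruning the library from check outcomes loses a factor $\Omega(\sqrt c)$.

## 2 Continual adaptation with ECHO

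### 2.1 Tasks, checks, and the offline operator

Tasks $1,\dots,T$ arrive in order. We omit returning tasks that already hold an approval, since they need no further work. A *check* costs one unit and reveals whether a saved model passes on the current task. A *session* costs $c\ge2$, including admission, and produces a candidate $M_t$ for the current task $t$. The library may start with $J\le c$ imported specialists.

A task is *resolved* by a passing check or by its own session. After a session, the candidate serves if it is admitted, and the frozen base $M_0$ serves otherwise. Each task must be resolved before the next arrives and cannot be revisited. *Work* is the total cost of checks and sessions.

Every session starts from the base and uses only its own task. We therefore treat the potential candidates $M_1,\dots,M_T$ as independent random models. Their laws and the pass relation are fixed in advance and are otherwise arbitrary.

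**The offline operator.** This operator knows the whole stream and maintains an ordered list, initially empty. Between tasks it may:

- acquire any model for $c$ and insert it anywhere;
- swap two adjacent models for one unit;
- delete a model for free.

It resolves a task either by paying the position of a passing model in its list or by paying $c$ for a session. Write $W$ for its work, so $W\ge T$. The tasks served by one acquisition form a *group*. A task resolved by a session forms a group by itself.

Some charge for search is necessary. If tasks are drawn uniformly from $c$ types with no transfer between types, every online rule pays at least $c/2$ per task in expectation. An operator told where to look would pay one.

**The transfer index.** For $s<t$, let $p_{st}$ be the probability that $M_s$ passes on task $t$. For a set $G$ of tasks, define
$$
\kappa(G)=\max_{\emptyset\ne B\subseteq G}\ \frac{|B|^2}{|B|+2\sum_{s,t\in B,\ s<t}p_{st}}. \tag{1}
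$$
An operator's *transfer index* $\kappa$ is the largest $\kappa(G)$ among its groups. Groups on which a single import passes throughout are exempt, and $\kappa=1$ if all groups are exempt. Nothing is assumed about transfer between groups.

For example, $\kappa(G)\le k$ if $p_{st}\ge1/k$ for all pairs in $G$. For a deterministic trainer, Turán's theorem gives $\kappa(G)\le k$ whenever any $k+1$ tasks of $G$ include a pair $s<t$ with $M_s$ passing on $t$.

### 2.2 Checking and training on a new task

Assume $c=2^m$. Rounding $c$ up to a power of two at most doubles $W$. Put $L=1+2\ln c$, so that $\sum_{u\le c^2}1/u\le L$. ECHO has stages $j=0,\dots,m$, with parameters
$$
y=2^j,\qquad q=y/c,\qquad \lambda=y/L.
$$
Every task enters stage $0$. Each stage numbers the tasks it receives consecutively and keeps its own *records*, each holding a specialist and a weight. On its $t$-th task, a stage proceeds as follows.

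**Nominate.** A record created at its task $s$, with weight $\omega_s$ and age $t-s\le c^2$, nominates its specialist with probability
$$
\min\{1,\ \omega_s\lambda/(t-s)\}.
$$
Each import is also nominated with probability $q$. These choices are independent. Older records are discarded.

**Check.** Check the nominees in order of *seniority*: imports first, in a fixed order, and then trained specialists from oldest to newest. The first to pass resolves the task and receives a new record of weight $1$.

**Train or forward.** If no nominee passes, run a session with probability $q$ and give its candidate a record of weight $1/q$. Otherwise forward the task to the next stage and create no record.

The last stage has $q=1$, so every task is resolved, with at most one session. Stages share no records, and candidates from different sessions count as different specialists.

**Proposition 1 (Progress at one stage).** *Condition on the set of $N$ tasks that reach a stage with budget $y$. Fix an offline operator with work $W$ and a number $\kappa\ge1$. Set aside any $\nu$ tasks. Suppose that what remains of each group has transfer index at most $\kappa$ or is passed throughout by one import. Then the number $N'$ of forwarded tasks satisfies*
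$$
y\,\mathbb E[N']\le\tfrac38\,yN+y\nu+9000\,\kappa^2L^2W. \tag{2}
$$

*Proof sketch.* Successes nominate later successes, so reuse spreads along a random graph on the tasks. On any set of tasks, this graph has a path that omits only $O(\sum\sqrt{g/\lambda})$ of them in expectation, where $g$ ranges over consecutive gaps. If a group has many closely spaced forwarded tasks, training on a typical one would therefore have caused many reuses. The stage runs this experiment with probability $q$, and actual reuses number at most $N$. Such forwarded tasks must consequently be rare. Widely spaced tasks are charged to the offline list. Appendix A.2 gives the proof.

**Theorem 2 (Competitive reuse).** *In the model of Section 2.1, for every offline operator with work $W$ and transfer index $\kappa$,*
$$
\mathbb E[\text{work of ECHO}]=O(\kappa^2\log^3c)\,W,
$$
*with an absolute implied constant. The expected work is also at most $6cT$, and ECHO keeps $O(c^2\log c)$ records.*

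*Proof sketch.* A stage spends at most $3yN$ in expectation. The budget doubles between stages, and $2\cdot\frac38<1$. Hence (2) keeps the cost of every stage at $O(\kappa^2L^2W)$. Appendix A.3 gives the proof.

ECHO does not know $\kappa$, so the bound holds against all offline operators at once. Unlike exhaustive checking, it may run a session when an unchecked specialist would have passed. The theorem includes the cost of those sessions.

## 3 Applications and limits

Proofs for this section are in Appendices A.4–A.7.

### 3.1 Imported libraries

A receiving operator may have a library and no trainer. Its problem is online min-sum set cover in which each requested set is hidden and must be probed.

**Corollary 3 (Searching a fixed library).** *Suppose that each task is passed by at least one of $J\ge2$ imports. Let $\mathrm{OPT}$ be the least offline cost, in positions and adjacent swaps, of serving the stream from a list of these imports. An online rule finds a passing import for every task with $O(\log^3J)(\mathrm{OPT}+J^2)$ expected checks.*

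### 3.2 Service quality

Zhang et al. observe that reuse can give worse placements than training for the target. To price this difference, let a check reveal a loss $\ell_t(M)\ge0$, expressed in units of work. Each operator now also pays the loss of the model it serves.

After a session, the online rule serves its candidate. The offline operator may serve any model in its list, and we write $\Lambda$ for its total loss. A stage of ECHO with budget $y$ treats a model as passing when its loss is at most $y$.

**Theorem 4 (Work and quality).** *Suppose that, for some $a\ge1$, almost surely*
$$
\ell_t(M_s)\le a\big(\ell_s(M)+\ell_t(M)\big) \tag{3}
$$
*for all $s\le t$ and every model $M$ of the offline operator. Then*
$$
\mathbb E[\text{work plus loss of ECHO}]=O(\log^3c)\,W+O(a)\,\Lambda.
$$
*Conversely, for every randomized rule there is an instance with $a=1$ on which its expected work plus loss is $\Omega(\log c/\log\log c)\,(W+\Lambda)$.*

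Condition (3) holds with $a=2$ when the loss is the distance from a model to the task's target and each candidate is at least as close to its own target as the offline models are.

### 3.3 Sampled validation

Return to pass-or-fail checks, now made with the paired evaluation of Zhang et al. Case losses lie in $[0,1]$, and $\Delta_t(M)$ is the expected improvement of $M$ over the base on task $t$. Given $T$ and $0<\gamma,\delta<1$, draw
$$
n=\big\lceil 8\gamma^{-2}\ln\big(2T(T+J)/\delta\big)\big\rceil
$$
independent cases for each task, independently of all training. All checks and the admission test on that task share these cases. A model passes when its mean paired improvement is at least $\gamma/2$. One unit of work is now $n$ executions.

**Corollary 5 (Reliable and competitive reuse).** *Consider an offline operator whose list models satisfy $\Delta_t\ge\gamma$ on the tasks they serve, and compute $\kappa$ for the pass relation $\Delta_t\ge\gamma$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which every model served by ECHO has $\Delta_t\ge0$, and*
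$$
\mathbb E[\text{work of ECHO}\cdot\mathbf 1_{\mathcal E}]=O(\kappa^2\log^3c)\,W.
$$

### 3.4 Randomization and transfer

**Proposition 6 (Both are needed).** *The following hold with no imports and a deterministic trainer.*

1. *For every deterministic rule that sees only check outcomes, and every sufficiently large $T$, there are a stream and an offline operator with $\kappa=1$ on which the rule's work is at least $\lfloor\sqrt c\rfloor W/4$.*
2. *For every integer $k\ge1$, there are a stream and an offline operator with $\kappa=k$ on which every online rule has work at least $\min\{k,c\}W/2$.*

Part 1 covers earliest-first checking, move-to-front, and frequency ranking, with any deterministic cutoff or eviction policy.

## 4 Related Works

Minton (1990) studies the utility problem empirically, and Smyth and Keane (1995) propose deletion policies for it. Xu, Wilder, and Singh (2026) derive an optimal tool-building policy for independent arrivals of observed types, with known parameters and one type per tool. Our setting has an arbitrary stream and overlapping specialists whose applicability must be tested.

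The offline cost model comes from list update (Sleator and Tarjan, 1985). For online min-sum set cover with requests of size at most $r$, Fotakis et al. (2020) obtain dynamic ratio $O(r^{3/2}\sqrt J)$. Bienkowski and Mucha (2023) and Basiak, Bienkowski, and Tatarczuk (2023) obtain $O(r^2)$. Those algorithms see the requested set and pay to reorder. ECHO does neither, so Corollary 3 does not imply their results. With partial feedback, Streeter and Golovin (2008) and Gergatsouli and Tzamos (2022) obtain constant factors against the best fixed order, plus regret. That order can cost $\Omega(J)$ times the dynamic optimum used here (Fotakis et al., 2020).

Several ingredients have precedents. Training with probability proportional to cost follows Meyerson (2001), and doubling budgets is standard for min-sum objectives. Power-law weighting of past experience appears in Anderson and Schooler (1991) and Bousquet and Warmuth (2002), and inverse-distance links in Kleinberg (2000). Awerbuch et al. (2005) combine random probes with the successes of other users. Srinivas and Blum (2025) run warm starts from past solutions at decaying rates and are $O(k^4\ln^2k)$-competitive with $k$ moving predictions. Our path lemma uses block merging in the spirit of Newman and Schulman (1986). The lower bound in Theorem 4 is a reduction to Fotakis (2008).

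## 5 Conclusion

When specialists transfer within groups of related tasks, a library can keep learning while the cost of searching it stays under control. ECHO comes within a factor polylogarithmic in the price of training of an offline list operator that faces no data barrier.

The result is asymptotic. Its constants are too large to certify savings at the scale of current placement experiments, and it counts checks and sessions but not bookkeeping. The best powers of $\kappa$ and $\log c$ remain open, including whether a constant ratio is possible for pass-or-fail checks with $\kappa=1$.

## A Proofs

### A.1 Long paths and offline lists

For a finite set $A$ of integers with consecutive gaps $g_1,g_2,\dots$, define
$$
\mu(A)=\sum_i\sqrt{g_i/\lambda}.
$$
The square root is subadditive. Hence $\mu(B)\le\mu(A)$ for $B\subseteq A$, and the span $\max A-\min A$ is at most $\lambda\mu(A)^2$.

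**Lemma 7 (Long paths).** *Link each pair $s<t$ of $A$ independently with probability $\min\{1,\lambda/(t-s)\}$. The longest increasing path of links omits at most $7\mu(A)$ points in expectation.*

*Proof.* **Merge two paths.** Sets with at most one point lose nothing. Split a larger set, of span $D$, at the midpoint of its range. The two parts are nonempty, have spans $D_1,D_2\le D/2$, and are separated by a gap $g=D-D_1-D_2$. Recursively construct paths $P_1$ and $P_2$ using only links inside each part.

Let $k\le\min\{|P_1|,|P_2|\}$ be the largest integer such that no link joins the last $k$ points of $P_1$ to the first $k$ points of $P_2$. If $k$ equals that minimum, discard the shorter path. Otherwise a link joins one of the last $k+1$ points of $P_1$ to one of the first $k+1$ points of $P_2$, and we concatenate along it. In both cases at most $2k$ points are lost.

The crossing links are independent of $P_1$ and $P_2$, and each has probability at least $\min\{1,\lambda/D\}$. Thus
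$$
\mathbb E[2k]\le2\sum_{r\ge1}e^{-r^2\lambda/D}\le\sqrt{\pi D/\lambda}.
$$

**Sum the losses.** At each split,
$$
\sqrt D=\frac{D_1+g+D_2}{\sqrt D}\le\sqrt g+\frac{\sqrt{D_1}+\sqrt{D_2}}{\sqrt2}.
$$
Let $S$ be the sum of $\sqrt D$ over all splits. Every gap is the separating gap exactly once, so $S\le\sum_i\sqrt{g_i}+S/\sqrt2$. The expected total loss is at most $\sqrt\pi\,(2+\sqrt2)\,\mu(A)\le7\mu(A)$. ∎

**Lemma 8 (Charging gaps to the list).** *Take any $N$ tasks and number them $1,\dots,N$ in arrival order. From each offline group, select any subset of these tasks. Let $e=(s,t)$ range over pairs of consecutive members of a selected subset, and put $g_e=t-s$. Then*
$$
\sum_e\min\{c,\sqrt{yLg_e}\}\le W+L\sqrt{yNW}.
$$

*Proof.* Call $\min\{c,\text{position}\}$ the *depth* of a model in the offline list. For $e=(s,t)$, let $w_e$ be the greatest depth of the group's model at the moments when tasks $s+1,\dots,t$ are served.

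**Bound the depths.** The value $w_e$ is at most the position paid on task $t$ plus all decreases in that model's depth between tasks $s$ and $t$. A swap decreases at most one depth, by one. A deletion decreases at most $c$ depths, by one each, and an insertion decreases none. Gaps of one model occupy disjoint time intervals, and there are no more deletions than acquisitions. Therefore $\sum_ew_e\le W$.

**Bound the lengths.** Fix a task $u$ and consider the gaps with $s<u\le t$ and $w_e<c$. Their models occupy distinct positions when $u$ is served, each at most the corresponding $w_e$. The sum of $1/w_e$ over these gaps is therefore at most $\sum_{i\le c}1/i\le L$. Summing over $u$ gives
$$
\sum_{e:\,w_e<c}g_e/w_e\le NL.
$$

Gaps with $w_e=c$ contribute at most $\sum_ew_e\le W$. By Cauchy–Schwarz, the others contribute at most $\sqrt{yL}\cdot\sqrt W\cdot\sqrt{NL}$. ∎

### A.2 Proof of Proposition 1

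**Represent the randomness.** Earlier stages receive no information from this stage and never read the candidates of tasks they forward. After conditioning on the tasks that arrive here, their candidates therefore remain independent with their original laws.

Number these tasks $1,\dots,N$. Draw independent uniform variables $U_{st}\in[0,1]$ for $s<t$, import nomination coins, and training coins $\xi_t\sim\mathrm{Bernoulli}(q)$. A *link of weight $\omega$* joins $s$ to $t$ if
$$
t-s\le c^2\quad\text{and}\quad U_{st}\le\omega\lambda/(t-s).
$$
A record nominates its specialist along the links of its own weight. Let $F$ be the set of forwarded tasks.

**Use seniority.** A specialist is reused on a task exactly when it is nominated there, it passes there, and no more senior specialist is reused there. Its nominations come only from its own records and, for an import, its own coins. By induction on seniority and then on time, its set of reuses is unaffected by the existence or behavior of more junior specialists.

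**Divide groups into blocks.** Restrict each group to the tasks that reach this stage and were not set aside. Set
$$
b=\lceil64\kappa/q\rceil\le65\kappa/q.
$$
Given a subset of a restricted group $G$, divide it in order into blocks of $b$ tasks and a remainder of fewer than $b$. Call a block $B$ *light* if $\mu(B)\le1/q$, and *heavy* otherwise. A light block satisfies
$$
\max B-\min B\le\lambda/q^2\le c^2, \tag{4}
$$
so the age limit removes no links inside it.

Let $g_e$ denote the gaps of $G$. By subadditivity, the gaps within the range of a heavy block satisfy $\sum_e q\sqrt{g_e/\lambda}>1$, and hence $\sum_e\min\{1,q\sqrt{g_e/\lambda}\}\ge1$. Different blocks have disjoint ranges. For any choice of subset, its heavy blocks and remainder therefore contain at most
$$
b\Big(1+\sum_{e\text{ of }G}\min\{1,q\sqrt{g_e/\lambda}\}\Big) \tag{5}
$$
tasks. It remains to bound the forwarded tasks in light blocks.

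**Handle groups passed by an import.** Suppose import $i$ passes throughout $G$. Condition on the reuse sets of all more senior imports, and let $A$ consist of the tasks of $G$ outside those sets. Then $F\cap G\subseteq A$. Computing those reuse sets reads neither the coins of import $i$ nor any $U_{st}$ with $s\in A$. These variables retain their original joint law.

Divide $A$ into blocks. In a light block, Lemma 7 gives a path of weight-one links that omits at most $7/q$ tasks in expectation. Independently of this path, each of its tasks nominates $i$ with probability $q$. In expectation, at most $1/q$ path tasks precede the first such nomination, counting the whole path if there is none.

From that nomination onward, import $i$ resolves every task on the path, because each success nominates it for the next. A light block thus forwards at most $8/q\le b/8$ tasks in expectation. Over all groups passed by an import, the total is at most $N/8$.

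**Count hypothetical reuses.** For each $t$, rerun the stage with $\xi_t$ set to $1$ and all other variables unchanged. Let $Z_t$ be the number of reuses of $M_t$ in that run, with $Z_t=0$ if $M_t$ is not trained. Then $Z_t$ is independent of $\xi_t$, and $\xi_tZ_t$ is the number of reuses of $M_t$ in the actual run. Each task is resolved at most once, so $\sum_t\xi_tZ_t\le N$. Consequently,
$$
\sum_{t=1}^N\mathbb E[Z_t]\le N/q. \tag{6}
$$

**Handle the remaining groups.** The actual run never reads $M_t$ or $(U_{tu})_{u>t}$ for $t\in F$. For a fixed set $F_0$, the event $F=F_0$ therefore does not depend on these variables for $t\in F_0$. Conditional on $F$, they retain their original joint law.

For each remaining group $G$, divide $F\cap G$ into blocks. Fix a light block $B$ and a task $t\in B$, and define
$$
B_t=\{u\in B:\ u>t,\ M_t\text{ passes on }u\}.
$$
Setting $\xi_t=1$ trains $M_t$. Specialists senior to it keep their reuse sets, which avoid $F$. Hence $M_t$ is reused on every task of $B_t$ on which it is nominated.

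Condition also on $M_t$. Since $\mu(B_t)\le1/q$, Lemma 7 gives a path of weight-one links in $B_t$ with at least $|B_t|-7/q$ tasks in expectation. The record created at $t$ has weight $1/q$. By (4), it links to each path task with probability at least $q$, independently across tasks and of the path. At most $1/q$ path tasks precede the first such link in expectation, and $M_t$ is reused on all the others. Averaging over $M_t$ gives
$$
\mathbb E[Z_t\mid F]\ge\sum_{u\in B,\ u>t}p_{tu}-\frac8q.
$$
Sum over $t\in B$ and apply (1):
$$
\sum_{t\in B}\mathbb E[Z_t\mid F]\ \ge\ \frac{b^2}{2\kappa}-\frac b2-\frac{8b}q\ \ge\ \frac{8b}q.
$$
The blocks are disjoint and every $Z_t$ is nonnegative. By (6), the light blocks of these groups contain at most $N/8$ tasks in expectation.

**Combine the bounds.** Let $K$ be the number of groups, so $cK\le W$. We have $yb\le65\kappa c$ and $cq\sqrt{g/\lambda}=\sqrt{yLg}$. Adding the light blocks, the tasks set aside, and (5), and then applying Lemma 8, gives
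$$
\begin{aligned}
y\,\mathbb E|F|
&\le\frac{yN}4+y\nu+65\kappa\Big(cK+\sum_e\min\{c,\sqrt{yLg_e}\}\Big)\\
&\le\frac{yN}4+y\nu+130\kappa W+65\kappa L\sqrt{yNW}.
\end{aligned}
$$
Finally, $65\kappa L\sqrt{yNW}\le yN/8+8450\kappa^2L^2W$, which proves (2). ∎

The proof uses only the groups and list costs of the offline operator. It also applies when each stage has its own fixed pass relation, with the transfer condition imposed for that relation.

### A.3 Proof of Theorem 2

**Bound the work of a stage.** Give forwarded tasks weight zero. A task has weight $1$ if a nominee passes. Otherwise it has weight $1/q$ with probability $q$. Thus $\mathbb E[\omega_s]=1$.

The variables $U_{st}$ for $t>s$ are independent of $\omega_s$, so records produce at most $N\lambda L=yN$ nominations in expectation. Imports produce $NqJ\le yN$, and sessions cost at most $Nqc=yN$. The stage's expected work is at most $3yN$.

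**Sum over stages.** Let $N_j$ be the number of tasks reaching stage $j$, and put $S_j=2^j\,\mathbb E[N_j]$. Suppose at most $\nu_j$ tasks are set aside at stage $j$. Proposition 1 gives
$$
S_{j+1}\le\tfrac34S_j+2^{j+1}\nu_j+18000\,\kappa^2L^2W.
$$
Since $S_0=T\le W$, summing and rearranging yields
$$
\sum_{j=0}^mS_j\le4W+8\sum_{j<m}2^j\nu_j+72000\,m\kappa^2L^2W. \tag{7}
$$
Taking $\nu_j=0$ proves the competitive bound. The inequality $N_j\le T$ gives expected work at most $3T\sum_j2^j\le6cT$. Each of the $m+1$ stages keeps at most $c^2$ records. ∎

### A.4 Proof of Corollary 3

Let $c$ be the least power of two that is at least $J$. Implement a session by scanning the imports and returning a copy of the first that passes. This takes at most $c$ checks.

The offline operator acquires all imports and then follows the optimal list strategy, so $W\le\mathrm{OPT}+2J^2$. Every group is passed by an import, so $\kappa=1$. Theorem 2 applies. ∎

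### A.5 Proof of Theorem 4

**Prove the upper bound.** Let $d_t$ be the offline loss on task $t$. At the stage with budget $y=2^j$, set aside the tasks with $d_t>y/(2a)$. If $s<t$ remain in the same group, (3) gives $\ell_t(M_s)\le y$. Proposition 1 therefore applies with $\kappa=1$. Moreover,
$$
\sum_j2^j\nu_j\le\sum_t\ \sum_{j:\,2^j<2ad_t}2^j\le4a\Lambda.
$$

A reuse at stage $j$ has loss at most $2^j$. A task resolved by a session has loss at most $2ad_t$, by (3) with $s=t$. Expected work plus loss is thus at most $4\sum_jS_j+2a\Lambda$, and (7) gives the claim.

**Prove the lower bound.** Fotakis (2008) proves the following for metric online facility location with uniform opening cost: every randomized algorithm has ratio $\Omega(\log n/\log\log n)$ on some fixed sequence of at most $n$ demands.

Take $n=c$ and scale distances so that a facility costs $c$. Let tasks be demands, models be points, loss be distance, and $M_t$ be the location of demand $t$. Then (3) holds with $a=1$.

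Any online rule in our model gives a facility location algorithm of no greater cost. An offline solution with $k$ facilities can place them in a list and pay at most $kc$ in positions, since there are at most $c$ tasks. Hence $W+\Lambda$ is at most twice the optimal facility location cost, and the lower bound transfers. ∎

### A.6 Proof of Corollary 5

Write $\widehat\Delta_t(M)$ for the mean paired improvement. Let $\mathcal E$ be the event that
$$
|\widehat\Delta_t(M)-\Delta_t(M)|\le\gamma/2
$$
for every task $t$ and every import or potential candidate $M$. Paired differences lie in $[-1,1]$. Conditional on the candidates, Hoeffding's inequality bounds each failure probability by $2e^{-n\gamma^2/8}$. A union bound over $T(T+J)$ pairs gives $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, every model that passes has $\Delta_t\ge0$, as does the base.

Define an auxiliary relation in which a model passes if $\widehat\Delta_t\ge\gamma/2$ or $\Delta_t\ge\gamma$. Conditional on the validation cases, this relation is fixed and the candidates keep their laws. It contains the relation $\Delta_t\ge\gamma$, so the offline operator remains feasible and its transfer index is at most $\kappa$.

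Theorem 2 bounds the expected work of ECHO under the auxiliary relation. On $\mathcal E$, that run coincides with the actual run. Evaluating the base once per task adds $T\le W$ units. ∎

### A.7 Proof of Proposition 6

**Construct a stream for a deterministic rule.** Let $r=\lfloor\sqrt c\rfloor$ and $T\ge(r+2)c$. Simulate the rule. On each task, declare that the first $r$ distinct saved specialists it checks fail, or all of them if it checks fewer. Declare that every other pair of a potential candidate and a task passes. This defines a fixed instance.

Suppose the rule trains on $T_1$ tasks and does not train on the other $T_0$. Its work is at least $rT_0+cT_1$.

**Construct the offline list.** Join two trained tasks $s<t$ when $M_s$ fails on $t$. Every task has at most $r$ earlier neighbors, so greedy coloring divides the trained tasks into at most $r+1$ classes. The untrained tasks form one more class. Their candidates were never checked and therefore pass everywhere. Within each class, all $p_{st}$ equal $1$.

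For each class, acquire the candidate of its first task, placing the model of the untrained class first. This operator has $\kappa=1$ and
$$
W\le(r+2)c+T_0+(r+2)T_1\le2T_0+(r+3)T_1.
$$
The ratio is at least $\min\{r/2,\ c/(r+3)\}\ge r/4$, which proves part 1.

**Remove transfer.** For part 2, take $k$ tasks whose candidates pass only on their own task, together with an outside model that passes on all $k$. The resulting group has transfer index $k$. Every online rule pays at least $kc$, while the offline operator pays $c+k$. The ratio is at least $\min\{k,c\}/2$. ∎
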